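\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cube}{\{\pm 1\}^n}
\newcommand{\cb}{_{\mathrm{cb}}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\sxdeg}{sxdeg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The optimal size of semidefinite formulations\\ for the completely bounded norm of a tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gribling and Laurent expressed the completely bounded norm of a $t$-tensor on $\R^n$ by a semidefinite program with a matrix of size $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil}$. We show that, for all $n$ and $t$, this is exactly the smallest size of a program in which the tensor enters only through the objective, and does so linearly. If the norm is only required up to a factor $\alpha\ge1$, the smallest size is $\Theta(n^{t/2}+n^{\lceil t/2\rceil}/\alpha^2)$, with absolute constants. For $n,t\geq2$ we also determine, up to a factor $1-2/n$, the smallest block size of an exact formulation with any finite number of blocks. Finally, we consider the set of expected outputs of $t$-query quantum algorithms on $n$ bits. For fixed $t$, every exact semidefinite description of this set has a block of size $\Omega(n^t)$. For all $t\le n$, every semidefinite relaxation of it by uniformly bounded functions has size $\Omega(\sum_{k\le t}\binom nk)$, which is tight.
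\end{abstract}

\section{Introduction}

Let $T=(T_{i_1,\ldots,i_t})$ be a real $t$-tensor on $\R^n$. Its \emph{completely bounded norm} can be written as $\|T\|\cb=\max\{\langle T,\Phi\rangle:\Phi\in K_{n,t}\}$, where
\[
K_{n,t}=\Big\{\big(\langle u,U_1(i_1)\cdots U_t(i_t)v\rangle\big)_{i_1,\ldots,i_t\in[n]}\ :\ d\in\N,\ u,v\in\R^d\text{ unit},\ U_j(i)\in O(d)\Big\}
\]
and $O(d)$ is the orthogonal group. The convex body $K_{n,t}$ is the unit ball of the dual norm. It is the cube $[-1,1]^n$ for $t=1$, and the set of bipartite quantum correlation matrices for $t=2$.

Gribling and Laurent~\cite{GL19} showed that $\|T\|\cb$ is the value of a semidefinite program (SDP) with a matrix of size $1+n^t$, and then reduced the size to $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil}$. We ask how much further such a reduction can go. We allow any SDP whose feasible region depends only on $n$ and $t$ and whose objective is linear in $T$, with any number of linear equations. Counting dimensions gives a lower bound of about $\sqrt2\,n^{t/2}$. This leaves a constant factor open for even $t$, and a factor of order $\sqrt n$ for odd $t$.

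Our first result is that the minimum size equals $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil}$ for all $n$ and $t$ (Theorem~\ref{thm:exact}). So not even one row and column can be saved in the program of~\cite{GL19}.

We then examine two ways around this bound. The first is to compute the norm only up to a factor $\alpha\ge1$. The minimum size is then $\Theta(n^{t/2}+n^{\lceil t/2\rceil}/\alpha^2)$, with constants independent of $n$, $t$ and $\alpha$ (Theorem~\ref{thm:approx}). For odd $t$, the dimension bound can therefore be reached, but only at an approximation factor of order $n^{1/4}$. The second is to replace one large matrix by many small blocks. For $n,t\ge2$, blocks of size $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil-1}$ suffice for an exact formulation, and this is optimal up to a factor $1-2/n$, however many blocks are used (Theorem~\ref{thm:block}).

The norm is of interest in quantum computing because it characterizes quantum query complexity~\cite{ABP19}. In~\cite{GL19} this led to an SDP for $t$-query algorithms on $n$ bits with one block of size $\Theta(n^t)$. In Section~\ref{sec:query} we show that, for fixed $t$, every exact description of the expected outputs of these algorithms needs a block of this order. We also show that the smallest relaxation by uniformly bounded functions has size $\Theta(\sum_{k\le t}\binom nk)$, for all $t\le n$.

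For $t=1$, the exact value $n+1$ follows from the bound of Gouveia, Robinson and Thomas for polytopes~\cite{GRT13}. For $t\geq2$ we know of no earlier lower bound specific to $K_{n,t}$, and we have not found the approximation result in the literature even for the cube. Escudero Guti\'errez~\cite{Esc24} has since given SDPs for the completely bounded norm of multilinear forms on matrix algebras, and Li and Shu~\cite{LS26} have studied the minimum size for the Euclidean ball. We work in the framework of lifts~\cite{GPT13,FGP22}. Our bounds on block size are reductions to a theorem of Averkov~\cite{Ave19}, which extends one of Fawzi~\cite{Faw19}. All our bounds concern the size of formulations; they do not bound the running time of general algorithms.

\section{Preliminaries}

We write $\cS^N_+$ for the cone of real positive semidefinite $N\times N$ matrices. A \emph{lift} of a convex set $C$ is a representation
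\[
C=\pi(L\cap\cP),\qquad \cP=\cS_+^{N_1}\times\cdots\times\cS_+^{N_k},
\]
with $L$ an affine subspace and $\pi$ an affine map. Its \emph{size} is $\sum_iN_i$ and its \emph{block size} is $\max_iN_i$. A linear inequality counts as a block of size one. Following~\cite{Ave19}, we denote the smallest size by $\sxc(C)$ and the smallest block size by $\sxdeg(C)$. Neither increases under affine images or intersections with affine subspaces. Clearly $\dim C\le\sxc(C)^2$.

The next lemma collects standard consequences of duality (see~\cite{GPT13}). We include the proof because our sets are not always closed.

\begin{lemma}\label{lem:dual}
Let $C$ be a nonempty set with a lift of size $N$ and block size $\beta$.
\begin{enumerate}
\item[(i)] Suppose $C$ is bounded and not a single point. Then there are matrices $X_x,A_g\in\cS^N_+$ with $g(x)=\langle A_g,X_x\rangle$, for all $x\in C$ and all affine functions $g$ that are nonnegative on $C$.
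\item[(ii)] Suppose $C$ is bounded and has $0$ in its interior. Then its polar and its closure have lifts of size at most $N$ and block size at most $\beta$.
\item[(iii)] The cone $C^*=\{y:\langle y,x\rangle\ge0\text{ for all }x\in C\}$ satisfies $\sxdeg(C^*)\le\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $\cP$ by its smallest face containing $L\cap\cP$, and work in the span of that face. This enlarges no block, and now $L$ meets the interior of $\cP$. By strong duality, for each affine function $g$ bounded below on $C$ there is an $A\in\cP$ with
\begin{equation}\label{eq:dual}
g(\pi(X))-\inf_Cg=\langle A,X\rangle\qquad\text{for all }X\in L.
\end{equation}
Hence $y\in C^*$ if and only if there are $A\in\cP$ and $c\ge0$ with $\langle y,\pi(X)\rangle=\langle A,X\rangle+c$ on $L$. This condition is linear in $(y,A,c)$. Writing $y$ as a difference of nonnegative vectors gives (iii).

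For (i), take an affine function $h$ that is not constant on $C$, and add the identities~\eqref{eq:dual} for $h$ and $-h$. After scaling we obtain an $A_1\in\cP$ with $\langle A_1,X\rangle=1$ on $L$. Now put $A_g=A+(\inf_Cg)A_1$, and let $X_x\in L\cap\cP$ be any preimage of $x$.

For (ii), the same construction shows that $y$ is in the polar of $C$ if and only if some $A\in\cP$ satisfies $1-\langle y,\pi(X)\rangle=\langle A,X\rangle$ on $L$. As $C$ is full-dimensional, these equations determine $y$ as an affine function of $A$. This is a lift of the polar, and taking the polar again gives the closure.
\end{proof}

Suppose that a program $\sup\{\langle T,\pi(X)\rangle:X\in L\cap\cP\}$ has a value between $\|T\|\cb$ and $\alpha\|T\|\cb$ for every $T$. Then the closure $C$ of $\pi(L\cap\cP)$ satisfies $K_{n,t}\subseteq C\subseteq\alpha K_{n,t}$. By Lemma~\ref{lem:dual}(ii) it is therefore enough to study lifts of such sets $C$. For the same reason, all results for $K_{n,t}$ also hold for its polar, the unit ball of $\|\cdot\|\cb$.

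We use two known obstructions to small lifts. The first is the bound by the length of a chain of faces (see~\cite{GRT13,FGP22}), in the following form.

\begin{lemma}\label{lem:chain}
Let $C$ be convex, bounded and not a single point. Let $x_1,\ldots,x_N\in C$, and let $g_1,\ldots,g_N$ be affine functions that are nonnegative on $C$. If $g_l(x_l)>0$ for all $l$ and $g_k(x_l)=0$ for all $k<l$, then $\sxc(C)\ge N$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dual}(i), and let $W_l$ be the sum of the ranges of $A_{g_1},\ldots,A_{g_l}$. The range of $X_{x_l}$ is orthogonal to $W_{l-1}$ but not to $W_l$. Hence $0=W_0\subsetneq W_1\subsetneq\cdots\subsetneq W_N$.
\end{proof}

The second is Averkov's theorem that $\sxdeg(\cS^k_+)=k$~\cite[Corollary~6]{Ave19}.

\begin{lemma}\label{lem:averkov}
If the closed cone generated by a convex set $C$ is $\cS^k_+$, then $\sxdeg(C)\ge k$.
\end{lemma}
\begin{proof}
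We have $C^*=\cS^k_+$, so this follows from Lemma~\ref{lem:dual}(iii) and Averkov's theorem.
\end{proof}

Finally we recall the description of $K_{n,t}$ in~\cite[Section~3]{GL19}. Call a family of vectors $(v_b)_{b\in[n]^k}$ a \emph{$k$-system} if $v_b=U_1(b_1)\cdots U_k(b_k)v$ for a unit vector $v$ and orthogonal matrices $U_j(i)$. By~\cite[Lemma~3.1]{GL19}, a family is a $k$-system exactly when its Gram matrix lies in the set $\cG_k$ defined as follows. We have $\cG_0=\{(1)\}$, and $\cG_{k+1}$ consists of the positive semidefinite matrices whose $n$ diagonal blocks, taken according to the first index, are equal and lie in $\cG_k$. Thus $\cG_k$ is cut out of $\cS_+^{n^k}$ by linear equations. The recursion gives two ways to build systems:
\begin{itemize}
\item[(S1)] A family $(v_{ic})_{i\in[n],\,c\in[n]^{k-1}}$ is a $k$-system if $(v_{ic})_c$ is orthonormal for each $i$.
\item[(S2)] Let $(w_c)$ be a $k$-system and $k'\ge k$. Assigning to each $b\in[n]^{k'}$ the vector $w_c$, where $c$ consists of the last $k$ indices of $b$, gives a $k'$-system.
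\end{itemize}
From now on $s=\lfloor t/2\rfloor$ and $r=\lceil t/2\rceil$. We regard a $t$-tensor $\Phi$ as an $n^s\times n^r$ matrix with entries
\[
\Phi[a;b]=\Phi_{a_s,\ldots,a_1,b_1,\ldots,b_r}\qquad(a\in[n]^s,\ b\in[n]^r).
\]
Note that the order of the indices of $a$ is reversed. Moving the first $s$ orthogonal matrices to the other side of the inner product gives
\begin{equation}\label{eq:K}
K_{n,t}=\big\{(\langle u_a,v_b\rangle)_{a,b}\ :\ (u_a)\text{ is an $s$-system and }(v_b)\text{ is an $r$-system}\big\}.
\end{equation}
The joint Gram matrix of the two systems provides the lift of size $n^s+n^r$ from~\cite{GL19}.

\section{Optimal formulations for the completely bounded norm}\label{sec:norm}

We begin with the size of exact formulations, then allow an approximation factor, and then turn to the block size.

\subsection{The size of an exact formulation}

By~\eqref{eq:K}, all entries of a tensor in $K_{n,t}$ lie in $[-1,1]$, and setting an entry to $1$ identifies two vectors. We want to identify all $n^s+n^r$ vectors, one at a time. Some care is needed, since the equations of $\cG_k$ propagate identifications: for example, $v_{1c}=v_{1c'}$ forces $v_{ic}=v_{ic'}$ for all $i$. We first find $n^r$ entries that can be chosen independently. For $b\in[n]^r$, let $\bar b$ consist of the last $s$ indices of $b$.

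\begin{lemma}\label{lem:cube}
For each $\sigma\in\{\pm1\}^{[n]^r}$ there is a $\Phi^\sigma\in K_{n,t}$ with $\Phi^\sigma[\bar b;b]=\sigma_b$ for all $b\in[n]^r$.
\end{lemma}
\begin{proof}
Let $(e_a)_{a\in[n]^s}$ be orthonormal, and take $u_a=e_a$ and $v_b=\sigma_be_{\bar b}$. Since $r\le s+1$, the vectors $v_b$ with a given first index are orthonormal. So (S1) and~\eqref{eq:K} apply.
\end{proof}

When these entries all equal $1$, only the $s$-system $(u_a)$ remains free. We collapse it one index at a time, starting with the first, which takes another $n^s-1$ steps.

\begin{theorem}\label{thm:exact}
For all $n,t\ge1$ we have $\sxc(K_{n,t})=n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil}$.
\end{theorem}
\begin{proof}
Put $N=n^s+n^r$. The upper bound is that of~\cite{GL19}. For the lower bound we make a list of positions in the matrix $\Phi$. It starts with the $n^r$ positions $[\bar b;b]$, in any order. It continues, for $k=s,s-1,\ldots,1$, with the positions of \emph{level} $k$,
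\[
[\,1^{s-k}\,i\,c\ ;\ 1^{r-k}\,1\,c\,]\qquad(i\in\{2,\ldots,n\},\ c\in[n]^{k-1}),
\]
where $1^j$ denotes a string of $j$ ones. The list has length $n^r+\sum_{k=1}^s(n-1)n^{k-1}=N-1$.

We claim that for each $l<N$ some $\Phi^{(l)}\in K_{n,t}$ has entry $-1$ at the $l$th position and entry $1$ at all earlier positions. For $l\le n^r$ this follows from Lemma~\ref{lem:cube}. Otherwise, let the $l$th position have level $k$ and parameters $(i,c)$. Take orthonormal vectors $(e_{c'})_{c'\in[n]^{k-1}}$ and define
\[
w_{ic}=-e_c,\qquad w_{i'c'}=e_{c'}\quad\text{for }(i',c')\ne(i,c).
\]
This is a $k$-system by (S1). Extend it by (S2) to an $s$-system $(u_a)$ and an $r$-system $(v_b)$, and let $\Phi^{(l)}$ be the resulting tensor. At the positions $[\bar b;b]$ and at the positions of level greater than $k$, the row and the column have the same last $k$ indices, so the entry is $1$. At the position of level $k$ with parameters $(i',c')$ the entry is $\langle w_{i'c'},w_{1c'}\rangle$. This is $-1$ if $(i',c')=(i,c)$ and $1$ otherwise, which proves the claim.

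For $l<N$, let $g_l(\Phi)$ be one minus the entry of $\Phi$ at the $l$th position. Let $g_N=1$, and let $\Phi^{(N)}$ be the all-ones tensor. Lemma~\ref{lem:chain} now gives $\sxc(K_{n,t})\ge N$.
\end{proof}

\subsection{The size of an approximate formulation}

For $\alpha\ge1$ define
\[
\sxc_\alpha(K_{n,t})=\min\{\sxc(C):K_{n,t}\subseteq C\subseteq\alpha K_{n,t}\}.
\]
Lemma~\ref{lem:chain} relies on exact zeros, so the proof above gives nothing for $\alpha>1$. We replace it by a bound in terms of the number of coordinates on which all sign patterns occur with a margin, that is, the fat-shattering dimension.

The proof combines Gaussian rank reduction (see~\cite[Chapter~V]{Bar02}) with a count of sign patterns. A similar combination is used for half-spaces in~\cite{BES02}. For normalized matrices, namely quantum states and measurements, a bound of the same order is in~\cite{CHY16}. The matrices supplied by Lemma~\ref{lem:dual} need not be normalized in this way.

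\begin{lemma}\label{lem:shatter}
Let $0<\delta\le1$. Suppose that $A_1,\ldots,A_m\in\cS^N_+$ and $X_\sigma\in\cS^N_+$, for $\sigma\in\{\pm1\}^m$, satisfy
\[
\sigma_l\big(\langle A_l,X_\sigma\rangle-1\big)\ge\delta\qquad\text{for all }l\text{ and }\sigma.
\]
Then $N\ge\delta^2m/1458$.
\end{lemma}
\begin{proof}
Put $k=\lceil80/\delta^2\rceil\le81/\delta^2$. Consider the $m$ polynomials
\[
q_l(\xi)=\frac1k\sum_{j=1}^k\xi_j^\top A_l\xi_j-1,\qquad\xi=(\xi_1,\ldots,\xi_k)\in(\R^N)^k,
\]
which have degree at most two in $\nu=kN$ variables. Fix $\sigma$, and let the $\xi_j$ be independent centered Gaussian vectors with covariance $X_\sigma$. Write $\mu=\langle A_l,X_\sigma\rangle$. Then $q_l(\xi)$ has mean $\mu-1$ and variance
\[
\frac2k\Tr\big((X_\sigma^{1/2}A_lX_\sigma^{1/2})^2\big)\le\frac{2\mu^2}k.
\]
Since $0\le\mu/|\mu-1|\le1+1/\delta\le2/\delta$, Chebyshev's inequality gives
\[
\Pr[\sigma_lq_l(\xi)\le0]\le\frac{8}{k\delta^2}\le\frac1{10}.
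\]
So some $\xi$ satisfies $\sigma_lq_l(\xi)>0$ for at least $9m/10$ indices $l$. No $q_l$ is the zero polynomial, so after a small perturbation all the values $q_l(\xi)$ are also nonzero.

Thus every $\sigma$ is within Hamming distance $m/10$ of a sign pattern of $(q_1,\ldots,q_m)$ without zeros. The binary entropy of $1/10$ is below $1/2$, so a Hamming ball of this radius has at most $2^{m/2}$ points. Hence there are at least $2^{m/2}$ such patterns. By Warren's theorem~\cite{War68}, $m\ge\nu$ polynomials of degree at most two in $\nu$ variables have at most $(8em/\nu)^\nu$ sign patterns without zeros. Therefore the ratio $\rho=m/\nu$ satisfies $\rho<1$ or $2^{\rho/2}\le8e\rho$. In both cases $\rho<18$, so $m<18kN\le1458N/\delta^2$.
\end{proof}

For the matching upper bound we cut $\Phi$ into slices. Write $\Phi=(\Phi_1\ \cdots\ \Phi_n)$, where $\Phi_j$ consists of the columns $b$ with first index $j$.

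\begin{lemma}\label{lem:slices}
A tensor $\Phi$ lies in $K_{n,t}$ if and only if there are $G\in\cG_s$ and $H\in\cG_{r-1}$ with
\[
\begin{pmatrix}G&\Phi_j\\ \Phi_j^\top&H\end{pmatrix}\succeq0\qquad\text{for all }j\in[n].
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:K} and the recursion for $\cG_r$, we have $\Phi\in K_{n,t}$ if and only if there are matrices $U,V_1,\ldots,V_n$ with
\begin{equation}\label{eq:UV}
\Phi_j=U^\top V_j,\qquad U^\top U=G\in\cG_s,\qquad V_j^\top V_j=H\in\cG_{r-1}\qquad(j\in[n]).
\end{equation}
This implies the stated condition. Conversely, write the $j$th matrix in the statement as the Gram matrix of the columns of $(W_j\ V_j)$, in a space that does not depend on $j$. Since $W_j^\top W_j=G$ for all $j$, we can apply an orthogonal map to each pair so that all the $W_j$ coincide. This gives~\eqref{eq:UV}.
\end{proof}

For odd $t$ the slices are square, and the program of~\cite{GL19} places all $n$ of them in one row of blocks. We will spread them over $k$ rows, at the cost of a factor $\sqrt k$.

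\begin{theorem}\label{thm:approx}
For all $n,t\ge1$ and $\alpha\ge1$ we have
\[
\frac1{1500}\Big(n^{t/2}+\frac{n^{\lceil t/2\rceil}}{\alpha^2}\Big)\ \le\ \sxc_\alpha(K_{n,t})\ \le\ 4\Big(n^{t/2}+\frac{n^{\lceil t/2\rceil}}{\alpha^2}\Big).
\]
\end{theorem}
\begin{proof}
Let $K_{n,t}\subseteq C\subseteq\alpha K_{n,t}$ and $N=\sxc(C)$. The set $C$ contains all tensor products of sign vectors, so it has dimension $n^t$, and $N\ge n^{t/2}$. The $n^r$ functions $g_b(\Phi)=1+\Phi[\bar b;b]/\alpha$ are nonnegative on $C$, and the tensors of Lemma~\ref{lem:cube} satisfy $g_b(\Phi^\sigma)=1+\sigma_b/\alpha$. Lemmas~\ref{lem:dual}(i) and~\ref{lem:shatter} give $1458N\ge n^r/\alpha^2$. Adding the two inequalities proves the lower bound.

For even $t$ the upper bound follows from the exact lift. Let $t=2s+1$, and put
\[
k=\lfloor\min\{\alpha^2,\sqrt n\}\rfloor,\qquad\ell=\lceil n/k\rceil.
\]
Fix a surjection $\tau:[k]\times[\ell]\to[n]$. Let $C_0$ be the set of tensors $\Phi$ for which there is a positive semidefinite matrix with $(k+\ell)\times(k+\ell)$ blocks, each of size $n^s$, such that:
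\begin{itemize}
\item the first $k$ diagonal blocks equal a common matrix $G\in\cG_s$;
\item the last $\ell$ diagonal blocks equal a common matrix $H\in\cG_s$;
\item the block in position $(p,k+q)$ equals $\Phi_{\tau(p,q)}$, for all $p\in[k]$ and $q\in[\ell]$.
\end{itemize}
This is a lift of $C_0$ of size $(k+\ell)n^s$. Taking principal submatrices and using Lemma~\ref{lem:slices} shows that $C_0\subseteq K_{n,t}$. Conversely, given $\Phi\in K_{n,t}$ as in~\eqref{eq:UV}, define
\[
U'_p=e_p\otimes U,\qquad V'_q=\frac1{\sqrt k}\sum_{p=1}^ke_p\otimes V_{\tau(p,q)},
\]
where $e_1,\ldots,e_k$ is the standard basis of $\R^k$. Then
\[
(U'_p)^\top U'_p=G,\qquad(V'_q)^\top V'_q=H,\qquad(U'_p)^\top V'_q=\Phi_{\tau(p,q)}/\sqrt k,
\]
so $\Phi/\sqrt k\in C_0$. As $\sqrt k\le\alpha$, we obtain $K_{n,t}\subseteq\sqrt k\,C_0\subseteq\alpha K_{n,t}$. Finally, $k\le\sqrt n$ and $\ell\le2n/\alpha^2+2\sqrt n+1$, so the size is at most $(4\sqrt n+2n/\alpha^2)n^s$.
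\end{proof}

For $t=1$, the theorem says that approximating the cube $[-1,1]^n$ within a factor $\alpha$ takes a lift of size $\Theta(\sqrt n+n/\alpha^2)$.

\subsection{The size of the blocks}

Lemma~\ref{lem:slices} gives a lift of $K_{n,t}$ with $n$ blocks of size $n^s+n^{r-1}$. For odd $t$ these are smaller than the single block of~\cite{GL19} by a factor $(n+1)/2$. To show that little more is possible, we use the sets
\[
\cE(p,m)=\{X\in\cS_+^{pm}:\text{the $p$ diagonal blocks of $X$ of size $m$ equal }I_m\}.
\]
The elements of $\cE(p,m)$ are the block matrices $(A_i^\top A_j)_{i,j\in[p]}$ in which each $A_i$ has $m$ orthonormal columns. For $m=1$ this is the elliptope, and the next proof then reflects the known description of its normal cones at the vertices~\cite{LP95}.

\begin{lemma}\label{lem:elliptope}
For $p\ge2$ and $m\ge1$ we have $\sxdeg(\cE(p,m))\ge(p-1)m$.
\end{lemma}
\begin{proof}
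Consider the linear map
\[
(A_i^\top A_j)_{i,j\le p}\ \longmapsto\ \big((A_i-A_p)^\top(A_j-A_p)\big)_{i,j<p}.
\]
It sends $\cE(p,m)$ into $\cS_+^{(p-1)m}$. By Lemma~\ref{lem:averkov}, it suffices to show that the image contains a positive multiple of each positive definite block matrix $Y=(Y_{ij})_{i,j<p}$. Let $W$ be the column of blocks $Y_{11},\ldots,Y_{p-1,p-1}$. For small $\eta>0$ the matrix
\[
\begin{pmatrix}\eta Y&-\eta W/2\\-\eta W^\top/2&I_m\end{pmatrix}
\]
is positive semidefinite, because its Schur complement is $\eta Y-\eta^2WW^\top/4$. Write it as the Gram matrix of the columns of $(D_1\ \cdots\ D_{p-1}\ A_p)$, and put $A_i=A_p+D_i$ for $i<p$. Then $A_i^\top A_i=I_m-\eta Y_{ii}+\eta Y_{ii}=I_m$. So the $A_i$ define a point of $\cE(p,m)$, and its image is $\eta Y$.
\end{proof}

We now find such a set inside $K_{n,t}$. For odd $t$, we impose equations under which the slices $\Phi_2,\ldots,\Phi_n$ contain almost all entries of the auxiliary matrices $G$ and $H$.

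\begin{lemma}\label{lem:section}
Let $n,t\ge2$ and $m=n^{s-1}$. Put $p=n$ if $t$ is even, and $p=2n-2$ if $t$ is odd. Then $\cE(p,m)$ is a linear image of the intersection of $K_{n,t}$ with an affine subspace.
\end{lemma}
\begin{proof}
Let $t$ be even, so that $\Phi$ is a square matrix. Require its $n$ diagonal blocks of size $m$ to equal $I_m$. In~\eqref{eq:K} this forces $u_a=v_a$ for all $a$, and so $\Phi\in\cE(n,m)$. Conversely, every matrix in $\cE(n,m)$ is the Gram matrix of an $s$-system by (S1), and so it lies in $K_{n,t}$.

Let $t$ be odd. In~\eqref{eq:UV} write $U=(A_1\ \cdots\ A_n)$ and $V_j=(B_{j1}\ \cdots\ B_{jn})$, where each block has $m$ columns. Then $\Phi$ consists of the $m\times m$ blocks $\Phi(i,j,k)=A_i^\top B_{jk}$. Impose the equations
\begin{equation}\label{eq:section}
\Phi(j,j,1)=\Phi(1,j,j)=I_m\qquad(j=2,\ldots,n).
\end{equation}
All columns are unit vectors, so~\eqref{eq:section} forces $B_{j1}=A_j$ and $B_{jj}=A_1$ for $j\ge2$. Using also $V_1^\top V_1=V_j^\top V_j$, we find for $i,j,k\ge2$ that
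\[
A_i^\top A_j=\Phi(i,j,1),\qquad A_i^\top B_{1k}=\Phi(i,1,k),\qquad B_{1j}^\top B_{1k}=B_{jj}^\top B_{jk}=\Phi(1,j,k).
\]
So the Gram matrix of the columns of $(A_2\ \cdots\ A_n\ B_{12}\ \cdots\ B_{1n})$ is a linear function of $\Phi$. By~\eqref{eq:section} it lies in $\cE(2n-2,m)$.

To see that every point of $\cE(2n-2,m)$ occurs, let $A_2,\ldots,A_n,B_2,\ldots,B_n$ be any matrices with $m$ orthonormal columns in a common space. Enlarge the space, and choose $A_1=B_1$ with $m$ orthonormal columns that are orthogonal to all the given ones. For $j\ge2$, both $(B_1\ B_j)$ and $(A_j\ A_1)$ have orthonormal columns. Hence there is an orthogonal matrix $R_j$ with $R_jB_1=A_j$ and $R_jB_j=A_1$. Put $R_1=I$ and $B_{jk}=R_jB_k$. The matrices $V_j$ then have a common Gram matrix, and~\eqref{eq:UV} holds by (S1). The resulting tensor satisfies~\eqref{eq:section} and is mapped to the prescribed point.
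\end{proof}

Lemmas~\ref{lem:slices}, \ref{lem:elliptope} and~\ref{lem:section} together give the following.

\begin{theorem}\label{thm:block}
For $n\ge2$ and $s\ge1$ we have
\begin{align*}
n^s-n^{s-1}&\le\sxdeg(K_{n,2s})\le n^s+n^{s-1},\\
2n^s-3n^{s-1}&\le\sxdeg(K_{n,2s+1})\le2n^s.
\end{align*}
In particular, for $n,t\ge2$ the block size $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil-1}$ is optimal up to a factor $1-2/n$.
\end{theorem}

\section{The size of SDPs for quantum query complexity}\label{sec:query}

An SDP for quantum query complexity needs only the values of a tensor on Boolean inputs, so it need not describe the whole unit ball of $\|\cdot\|\cb$. The theorems of Section~\ref{sec:norm} therefore do not apply directly, but their methods do. In this section $t$ is the number of queries, and $1\le t\le n$.

\subsection{Quantum query algorithms}

We use the model of~\cite{GL19}. An algorithm acts on $\C^{n+1}\otimes\C^d$, for some $d$. On input $x\in\cube$ it starts in a fixed state and applies the oracle $\Diag(x,1)\otimes I_d$ a total of $t$ times, with fixed unitaries in between. It ends with a measurement $\{P_{+1},P_{-1}\}$ that returns a sign. Let
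\[
\cQ_{n,t}\subseteq[-1,1]^{\cube}
\]
be the set of functions that give the expected output of such an algorithm. For $D\subseteq\cube$, a function $f:D\to\{\pm1\}$ has $Q_\epsilon(f)\le t$ exactly when some $p\in\cQ_{n,t}$ satisfies $|p-f|\le2\epsilon$ on $D$. The program of~\cite{GL19} combines these error constraints with a description of $\cQ_{n,t}$, based on~\cite{ABP19}, that uses a matrix of size $2(n+1)^t$. Our bounds concern this description, which does not depend on $f$.

Let $\chi_j(x)$ be the vector of all monomials $\prod_{i\in S}x_i$ with $|S|\le j$. Its length is $M_j=\sum_{k\le j}\binom nk$, and we put $M=M_t$. We need two known facts.

First, after $j$ queries all amplitudes are polynomials of degree at most $j$~\cite{BBC01}. So for $p\in\cQ_{n,t}$, both $1+p$ and $1-p$ are sums of squares of real polynomials of degree at most $t$, as functions on the cube.

Second, the state $\psi_x=\chi_t(x)/\sqrt M$ can be prepared with $t$ queries~\cite{Dam98}: take a uniform superposition of the sets $S$ and query the elements of $S$, padded with the index $n+1$. Measuring with $(I\pm W)/2$ shows that
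\begin{equation}\label{eq:W}
(x\mapsto\psi_x^\top W\psi_x)\in\cQ_{n,t}\qquad\text{for each symmetric $W$ with }\|W\|\le1.
\end{equation}
In particular we may take $W=2ww^\top-I$ for a unit vector $w$. As observed in~\cite{KLW15}, it follows that
\begin{equation}\label{eq:square}
\text{for each real polynomial $q$ of degree at most $t$ there is a $\lambda>0$ with }\lambda q^2-1\in\cQ_{n,t}.
\end{equation}

\subsection{Bounded relaxations}

Let $\alpha\ge1$. Call a convex set $C\subseteq[-\alpha,\alpha]^{\cube}$ an \emph{$\alpha$-bounded relaxation for $t$ queries} if, for every partial function $f:D\to\{\pm1\}$ with $Q_{1/3}(f)\le t$, some $p\in C$ satisfies $|p-f|\le2/3$ on $D$. Any such set can be used to prove lower bounds on $Q_{1/3}$. Examples are $\cQ_{n,t'}$ for any $t'\ge t$, and the set of polynomials of degree at most $2t$ that are bounded by $1$ on the cube.

To apply Lemma~\ref{lem:shatter} we need a large domain on which every function is easy to compute.

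\begin{lemma}\label{lem:domain}
There is a set $D\subseteq\cube$ with $|D|\ge2M/25$ such that every $f:D\to\{\pm1\}$ has $Q_{1/3}(f)\le t$.
\end{lemma}
\begin{proof}
We use the following case of the restricted invertibility theorem~\cite[Theorem~2]{SS12}. If $v_1,\ldots,v_m\in\R^M$ satisfy $\sum_iv_iv_i^\top=I$ and $0<\eta<1$, then some $\lfloor\eta^2M\rfloor$ of these vectors have a Gram matrix whose eigenvalues are all at least $(1-\eta)^2M/m$.

By the orthogonality of characters, this applies to the $2^n$ vectors $\sqrt{M/2^n}\,\psi_x$. With $\eta=2/5$ we obtain a set $D$ of $\lfloor4M/25\rfloor$ inputs. If this number is zero, let $D$ be any single input instead. In both cases $|D|\ge2M/25$, and the matrix $\Psi$ with columns $\psi_x$ ($x\in D$) satisfies $\Gamma:=\Psi^\top\Psi\succeq I/3$. Given $f$, put
\[
W=\tfrac13\Psi\Gamma^{-1}\Diag(f)\Gamma^{-1}\Psi^\top.
\]
Then $\|W\|\le\|\Gamma^{-1}\|/3\le1$, and $\psi_x^\top W\psi_x=f(x)/3$ for $x\in D$. Now use~\eqref{eq:W}.
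\end{proof}

\begin{theorem}\label{thm:relax}
Let $1\le t\le n$, $\alpha\geq1$ and $M=\sum_{k\le t}\binom nk$. Every $\alpha$-bounded relaxation $C$ for $t$ queries satisfies
\[
\sxc(C)\ge\frac{M}{2\cdot10^5\,\alpha^2}.
\]
There is a $1$-bounded relaxation that contains $\cQ_{n,t}$ and has a lift of size $2M$.
\end{theorem}
\begin{proof}
Take $D$ from Lemma~\ref{lem:domain}. The functions $g_x(p)=1+p(x)/\alpha$, for $x\in D$, are nonnegative on $C$. For each $f\in\{\pm1\}^D$ there is a $p_f\in C$ with $f(x)p_f(x)\ge1/3$ on $D$. So Lemmas~\ref{lem:dual}(i) and~\ref{lem:shatter} apply with $\delta=1/(3\alpha)$. They give $\sxc(C)\ge|D|/(13122\,\alpha^2)$, which implies the lower bound.

For the last statement, take the set of functions $\chi_t(x)^\top(Y_+-Y_-)\chi_t(x)$, where $Y_+,Y_-\in\cS^M_+$ satisfy $\chi_t(x)^\top(Y_++Y_-)\chi_t(x)=1$ on the cube. These are the functions $p$ for which $1+p$ and $1-p$ are sums of squares of polynomials of degree at most $t$.
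\end{proof}

\subsection{Exact descriptions}

We first give an upper bound for $\cQ_{n,t}$ itself. The lift is the program of Barnum, Saks and Szegedy~\cite{BSS03}, written in the basis of monomials of low degree.

\begin{lemma}\label{lem:bss}
If $1\le t\le n/4$, then $\cQ_{n,t}$ has a lift of size at most $(2t+2)M$ and block size $M$.
\end{lemma}
\begin{proof}
Take variables $Y_{j,i}\in\cS_+^{M_j}$, where $i\in[n+1]$ for $0\le j<t$, and $i\in\{1,2\}$ for $j=t$. Put $\kappa_{j,i}(x,x')=\chi_j(x)^\top Y_{j,i}\chi_j(x')$. With the convention $x_{n+1}=x'_{n+1}=1$, impose for all $x,x'\in\cube$ that
\[
\sum_i\kappa_{0,i}(x,x')=1,\qquad\sum_i\kappa_{j+1,i}(x,x')=\sum_ix_ix'_i\,\kappa_{j,i}(x,x')\quad(0\le j<t).
\]
Map a solution to the function $p(x)=\kappa_{t,1}(x,x)-\kappa_{t,2}(x,x)$.

Given an algorithm, its state just before query $j+1$ has the form $\sum_ie_i\otimes Z_{j,i}\chi_j(x)$ for some complex matrices $Z_{j,i}$. Applying $P_{+1}^{1/2}$ and $P_{-1}^{1/2}$ to its final state gives vectors $Z_{t,1}\chi_t(x)$ and $Z_{t,2}\chi_t(x)$. Since unitaries preserve inner products, the matrices $Y_{j,i}=\mathrm{Re}(Z_{j,i}^*Z_{j,i})$ form a solution, and $p$ is the expected output.

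Conversely, given a solution, put $\phi_x^j=\sum_ie_i\otimes Y_{j,i}^{1/2}\chi_j(x)$, padded with zeros to lie in $\R^{n+1}\otimes\R^M$. Then $\phi_x^0$ is a unit vector independent of $x$. The families $((\Diag(x,1)\otimes I)\phi_x^j)_x$ and $(\phi_x^{j+1})_x$ have the same Gram matrix, so an orthogonal map sends the first to the second. These maps define an algorithm with final state $\phi_x^t$. If $P_{+1}$ is the projection onto $e_1\otimes\R^M$, its expected output is $p$.

It remains to bound the size. Put $\rho=t/(n-t+1)$. For $k<t$ we have $\binom nk\le\rho\binom n{k+1}$, and so $M_j\le\rho M_{j+1}$ for $j<t$. Hence the size is
\[
2M+(n+1)\sum_{j<t}M_j\le2M+\frac{(n+1)t}{n-2t+1}M\le(2t+2)M.\qedhere
\]
\end{proof}

Averkov~\cite{Ave19} determined the block size needed for sums of squares on a domain with nonempty interior. His proof uses arbitrarily large sets of points, so it does not apply to the Boolean cube. We will instead find a face on which a Gram matrix can be read off from the coefficients of the polynomial.

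\begin{theorem}\label{thm:query}
Let $1\le t\le n/4$ and $M=\sum_{k\le t}\binom nk$. Then
\[
M\le\sxc(\cQ_{n,t})\le(2t+2)M\qquad\text{and}\qquad\binom{\lfloor n/2\rfloor}t\le\sxdeg(\cQ_{n,t})\le M.
\]
In particular, both quantities are $\Theta(n^t)$ for fixed $t$.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:bss}. For the lower bounds we use the coordinates $y_i=(1-x_i)/2\in\{0,1\}$, and write $y^S=\prod_{i\in S}y_i$ and $|y|=\sum_iy_i$.

Order the $M$ sets $S$ with $|S|\le t$ by nondecreasing size. By~\eqref{eq:square}, there is a $p_S\in\cQ_{n,t}$ such that $1+p_S$ is a positive multiple of $(y^S)^2=y^S$. Let $g_S(p)$ be the value of $1+p$ at the indicator vector of $S$. Then $g_S(p_S)>0$, and $g_{S'}(p_S)=0$ if $S'$ comes before $S$. Lemma~\ref{lem:chain} gives $\sxc(\cQ_{n,t})\ge M$.

For the block size, put $h=\lfloor n/2\rfloor$. If $n$ is odd, fix the last input bit. Split the other bits into $y,y'\in\{0,1\}^h$, and define
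\[
Z_1=\{(y,y'):|y|<t\text{ and }|y'|<t\},\qquad Z_2=\{(y,y'):y=y'\}.
\]
Let $F$ consist of those functions $1+p$ of $(y,y')$, with $p\in\cQ_{n,t}$, that vanish on $Z_1\cup Z_2$. Then $\sxdeg(F)\le\sxdeg(\cQ_{n,t})$.

Each element of $F$ is a sum of squares of multilinear polynomials $q$ of degree at most $t$, and each of these $q$ vanishes on $Z_1\cup Z_2$. The set $Z_1$ is closed under changing ones to zeros. So by M\"obius inversion, $q$ contains no monomial $y^S(y')^{S'}$ with $|S|<t$ and $|S'|<t$. Because $\deg q\le t$, this leaves only monomials of degree $t$ in $y$ alone or in $y'$ alone. Vanishing on $Z_2$ then forces
\begin{equation}\label{eq:q}
q=\sum_{S\subseteq[h],\,|S|=t}c_S\big(y^S-(y')^S\big)
\end{equation}
for some vector $c\in\R^k$, where $k=\binom ht$. Conversely, every polynomial of the form~\eqref{eq:q} vanishes on $Z_1\cup Z_2$. So by~\eqref{eq:square}, a positive multiple of its square lies in $F$.

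Consider the linear map that sends a function of $(y,y')$ to the $k\times k$ matrix whose $(S,S')$ entry is $-1/2$ times the coefficient of $y^S(y')^{S'}$ in its multilinear expansion. It sends the square of~\eqref{eq:q} to $cc^\top$. Hence the image of $F$ lies in $\cS_+^k$ and generates this cone. Lemma~\ref{lem:averkov} gives $\sxdeg(F)\ge k$.
\end{proof}

\subsection{Comparison with the known formulations}

Table~\ref{tab} sets our bounds beside the programs of~\cite{GL19}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
set & matrix size in~\cite{GL19} & minimum size & minimum block size\\ \hline
$K_{n,2s}$ & $2n^s$ & $2n^s$ & between $n^s-n^{s-1}$ and $n^s+n^{s-1}$\\
$K_{n,2s+1}$ & $n^s+n^{s+1}$ & $n^s+n^{s+1}$ & between $2n^s-3n^{s-1}$ and $2n^s$\\
$\cQ_{n,t}$ & $2(n+1)^t$ & between $M$ and $(2t+2)M$ & between $\binom{\lfloor n/2\rfloor}{t}$ and $M$
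\end{tabular}
\caption{Exact lifts, for $n\ge2$ and $s\ge1$. In the last row $1\le t\le n/4$ and $M=\sum_{k\le t}\binom nk$.}
\label{tab}
\end{table}

The advantage of the query program stressed in~\cite{GL19} is its block size of order $n^t$ for a constant number of queries. By Theorem~\ref{thm:query}, no exact description of $\cQ_{n,t}$ improves this order, even with arbitrarily many linear or second-order cone constraints. Exactness is needed here, since any compact convex set can be approximated by polytopes. For the total size, Theorem~\ref{thm:relax} gives the same order for all relaxations bounded by a constant.

Two gaps remain in the dependence on the number of queries. We have determined $\sxc(\cQ_{n,t})$ only up to a factor $2t+2$, and $\sxdeg(\cQ_{n,t})$ only up to a factor that tends to $2^t$ as $n$ grows.

\end{document}
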